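# Sharp Thresholds for Rank Selection in the Tucker Low-Rank Classification Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Tucker low-rank classification (TLC) model needs one rank for each mode of a tensor predictor, and consistent selection of these ranks was left open when the model was introduced. We determine how much signal the task requires when computing time is unrestricted. The order $M$ is fixed, the dimensions $p_m\asymp p$ and sparsity levels $s_m\asymp s$ diverge, the separable covariance is unknown but well conditioned, and the total squared class separation is at most $s$. Let $\eta\le1$ be a lower bound on the nonzero standardized singular values of the class means. For dense loadings, with bounded ranks and a bounded number of classes, we find the exact threshold for $n\eta^2$. It is about $4.37p$ for $p\times p\times p$ predictors, whereas BIC needs $3p\log n$. For sparse loadings, with slowly growing ranks and number of classes, the exact threshold is $2\sum_m s_m\log(p_m/s_m)$. In both cases, selecting all the ranks of an arbitrary core is exactly as hard as detecting one rank-one component. For ranks up to $R\le s/2$ and $K=o(n/\log R)$ classes, we determine the threshold within a factor of order $\log^3R$.

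*Key words and phrases:* Classification; Minimax threshold; Rank selection; Spiked tensor; Tucker tensor decomposition.

## 1. Introduction

Predictors in neuroimaging and longitudinal genomics are often multi-way arrays. Classifiers for such data usually project each mode onto a few directions, and the numbers of directions must be learned from the sample. These ranks are of interest in themselves, since they count the spatial, temporal or genetic patterns that separate the classes.

Li, Mai and Zhang (henceforth LMZ) proposed the TLC model, which combines a separable covariance with a sparse Tucker decomposition of the discriminant coefficients. Their high-dimensional theory takes the ranks as known and, for three-way predictors, assumes $n\eta^2\gtrsim p^{5/2}$. They choose ranks by a BIC in practice and name rank selection consistency as an open problem.

For a matrix, one can count the singular values that separate from the noise. This approach is wasteful for a tensor, because matricization discards structure. Nor can components be removed one at a time, because a Tucker core is generally not diagonal. The evidence for one direction may be spread over many directions in other modes, and near the detection limit none of these can be estimated consistently.

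We show that, for bounded ranks and either dense or very sparse loadings, these interactions do not raise the threshold, even by a constant factor. Our procedure uses part of the data to list candidate subspaces, and counts the eigenvalues that the remaining data confirm. It suffices that one candidate be correlated with every true direction. The main step proves that such a candidate can be found as soon as a single rank-one component would be detectable. A second construction handles growing ranks. It shows that the ranks can be selected from far fewer observations than there are parameters.

Three lines of work are related to ours. The first concerns matrices. Detection thresholds are due to Baik et al. (2005) and Onatski et al. (2013), and sparse rank detection to Cai et al. (2015). Bai et al. (2018) and Drton et al. (2026) analyze information criteria in high dimensions.

The second gives sufficient conditions for selecting Tucker ranks (Zhang and Han, 2019; Chen, Wei and Zhu, 2026). The closest result is Proposition 2 of Zhang and Han. It concerns a polynomial-time method under independent noise, and its condition implies $n\eta^2\gtrsim s^M\log p$ in our notation. Thresholding a least squares fit, of the kind studied by Zhang and Xia (2018), is guaranteed to work once $n\eta^2$ exceeds a large multiple of $Rs+KR^M+s\log(ep/s)$.

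The third concerns spiked tensors with a specified prior. Thresholds are known for one spike (Lesieur et al., 2017; Barbier et al., 2017; Jagannath et al., 2020), one sparse spike (Banks et al., 2018; Niles-Weed and Zadik, 2020), and independent symmetric spikes (Chen, Handschy and Lerman, 2021). Our constants are the rank-one constants of this literature. What is new is that they govern rank selection uniformly over unknown cores, loadings and covariances. One proof uses the free energy formula of Chen, Mourrat and Xia (2022).

## 2. Notation and Preliminaries

We write $\mathbf A_{(m)}$ for the mode-$m$ matricization of a tensor, and call its column space the mode-$m$ space. The Tucker product is $[\![\mathbf G;A_1,\dots,A_M]\!]=\mathbf G\times_1A_1\cdots\times_MA_M$. If $\mathbf G$ has an $(M+1)$-th mode, that mode is left unchanged. The Frobenius and operator norms are $\|\cdot\|$ and $\|\cdot\|_{\rm op}$.

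We identify a subspace $V$ with a matrix of orthonormal columns spanning it, and write $P_V$ for its projection. For a tuple $V=(V_1,\dots,V_M)$, put $\Pi_V\mathbf A=[\![\mathbf A;P_{V_1},\dots,P_{V_M}]\!]$. Sums of tuples are taken mode by mode.

The distribution ${\rm TN}(\boldsymbol\mu,\Sigma_1,\dots,\Sigma_M)$ is that of $\boldsymbol\mu+[\![\mathbf Z;\Sigma_1^{1/2},\dots,\Sigma_M^{1/2}]\!]$, where $\mathbf Z$ has independent standard normal entries. Constants $c,C>0$ depend only on quantities held fixed. "With high probability" means with probability tending to one, uniformly over the parameter space.

## 3. The Model

### 3.1 The Rank Selection Problem

We observe $n_k\ge1$ independent tensors from ${\rm TN}(\boldsymbol\mu_k,\Sigma_1,\dots,\Sigma_M)$ for each class $k=1,\dots,K$, where $K\ge2$. The class sizes are treated as fixed. Put $n=\sum_kn_k$, $\pi_k=n_k/n$ and $\bar{\boldsymbol\mu}=\sum_k\pi_k\boldsymbol\mu_k$. The TLC model is
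$$\boldsymbol\mu_k-\bar{\boldsymbol\mu}=[\![\mathcal G_k;A_1,\dots,A_M]\!],\qquad A_m\in\mathbb R^{p_m\times r_m},$$
with the ranks $\mathbf r=(r_1,\dots,r_M)$ as small as possible. Each discriminant loading $D_m=\Sigma_m^{-1}A_m$ has at most $s_m$ nonzero rows. The case $s_m=p_m$ is called dense.

Let $\boldsymbol\beta_k=[\![\boldsymbol\mu_k-\bar{\boldsymbol\mu};\Sigma_1^{-1/2},\dots,\Sigma_M^{-1/2}]\!]$. The standardized between-class matrix
$$\Omega_m=\sum_k\pi_k\boldsymbol\beta_{k(m)}\boldsymbol\beta_{k(m)}^{\rm T}$$
has rank $r_m$. Put $p=\max_mp_m$ and $s=\min_ms_m$, and fix $C_0\ge1$. The parameter space $\Theta$ consists of the TLC models such that, for every $m$,

- $1\le r_m\le R$;
- the nonzero eigenvalues of $\Omega_m$ are at least $\eta^2$, and ${\rm tr}\,\Omega_m\le s$;
- the condition number of $\Sigma_m$ is at most $C_0$.

The trace bound relaxes the bounded signal condition of LMZ. The core may be arbitrarily ill conditioned. No irrepresentable condition or lower bound on individual loadings is imposed. We study the minimax error
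$$\mathcal E_n=\inf_{\hat{\mathbf r}}\sup_\Theta\Pr(\hat{\mathbf r}\ne\mathbf r)$$
under two conditions, assumed throughout.

(C1) $M\ge2$ is fixed, $p\le C_0\min_mp_m$, $\max_ms_m\le C_0s$, $s\to\infty$, and $2\le R\le s/2$.

(C2) $0<\eta\le1$ and $n/(K\log R)\to\infty$.

### 3.2 The Between-class Tensor

Stack the scaled class averages $\sqrt{n_k}\,\bar{\mathbf X}_k$ along an $(M+1)$-th mode. In that mode, take coordinates in an orthonormal basis of the complement of $(\sqrt{n_1},\dots,\sqrt{n_K})$. The result is the between-class tensor $\mathbf Y$, with $K-1$ independent tensor normal slices.

After whitening by the true covariances, the mean of $\mathbf Y$ has mode-$m$ Gram matrix $n\Omega_m$. Orthonormal within-class contrasts supply $n-K$ residual tensors. These are independent ${\rm TN}(0,\Sigma_1,\dots,\Sigma_M)$ variables and are independent of $\mathbf Y$.

## 4. Selection Procedure

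### 4.1 Splitting and Whitening

We split $\mathbf Y$ into folds with weights $w_1,\dots,w_F>0$ summing to one, where $FK\le n/2$. This is Gaussian data splitting (Rasines and Young, 2023), with residuals as the added noise. Form $F-1$ stacks of $K-1$ residuals each. To $\mathbf Y$ and these stacks, apply an orthogonal $F\times F$ matrix with first column $(\sqrt{w_j})_j$, and divide the $j$-th output by $\sqrt{w_j}$.

At least $n/2$ residuals $\mathbf Z$ remain. Let $\mathbf S_m$ be their average of $\mathbf Z_{(m)}\mathbf Z_{(m)}^{\rm T}$, and put $\hat\Sigma_m=\mathbf S_m/({\rm tr}\,\mathbf S_m)^{1-1/M}$. Up to scaling, this is the moment estimator in LMZ. Whiten each fold by the matrices $\hat\Sigma_m^{-1/2}$, and call the results $\mathbf Y_1,\dots,\mathbf Y_F$.

Let $\mathcal L_m(S)$ be the span of the columns of $\hat\Sigma_m^{1/2}$ indexed by $S$. A tuple $V$ is *sparse* if each $V_m$ has dimension at most $R$ and lies in some $\mathcal L_m(S)$ with $|S|=s_m$.

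**Lemma 1.** *With high probability, the following hold conditionally on the $\hat\Sigma_m$.*

*(a) $\mathbf Y_j=\mathbf T+w_j^{-1/2}\mathbf Z_j$. The $\mathbf Z_j$ are independent centered Gaussian tensors whose covariance $\Gamma$ satisfies $\|\Gamma-I\|_{\rm op}\le Cn^{-1/2}$.*

*(b) $\mathbf T$ has ranks $\mathbf r$, and the nonzero squared singular values of each $\mathbf T_{(m)}$, $m\le M$, are at least $\sigma_*^2=(1-o(1))n\eta^2$.*

*(c) Some $\mathbf T^\circ$ also satisfies (b), has a sparse tuple $U^\circ$ of mode spaces, and obeys $\|\mathbf T-\mathbf T^\circ\|^2\le Cs$. The mode spaces $U_m$ of $\mathbf T$ satisfy $\|P_{U_m}-P_{U_m^\circ}\|_{\rm op}=o(1)$.*

### 4.2 The Validated Rank

Reserve the last two folds, each of weight $w$. Let $\mathcal V$ be a finite list of tuples computed without them, and let $D$ be the largest subspace dimension in the list.

For $V\in\mathcal V$, multiply both reserved folds by $V_1^{\rm T},\dots,V_M^{\rm T}$, and let $Y'$ and $Y''$ be the resulting mode-$m$ matricizations. Define
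$$\hat r_m=\max_{V\in\mathcal V}\#\Big\{\text{eigenvalues of }\tfrac12(Y'Y''^{\rm T}+Y''Y'^{\rm T})\text{ above }t\Big\},\tag{4.1}$$
where, for a large constant $C_1$,
$$t=C_1w^{-1}\{y+(yKD^{M-1})^{1/2}\},\qquad y=D+\log|\mathcal V|+\log p.$$
Chen, Roch, Rohe and Yu (2021) use cross-validated eigenvalues in a similar spirit for graphs.

The *overlap* of a tuple is $\gamma(V)=\min_m\lambda_{\min}(U_m^{\rm T}P_{V_m}U_m)$.

**Lemma 2.** *With high probability, $\hat r_m\le r_m$ for all $m$, with equality for all $m$ if some $V\in\mathcal V$ has $\gamma(V)^M\sigma_*^2>4t$.*

Thus any list protects against overselection, and a constant overlap is enough for exact selection. The list may be exponentially long.

### 4.3 Constructing the List

**Search A (dense loadings).** Use weights $(w,1-3w,w,w)$, and put $N=\sum_mp_m$. Fit $\mathbf Y_1$ by least squares with all ranks at most $R$. Let $V_m$ be $R$-dimensional spaces containing the fitted mode spaces. Define
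$$\theta(g,W)=\sqrt N\,[\![g;(V_1,W_1),\dots,(V_M,W_M)]\!].\tag{4.2}$$
Here $W_m$ has $R$ orthonormal columns orthogonal to $V_m$. The array $g$ has size $2R\times\dots\times2R\times(K-1)$, and its block belonging to $V_1,\dots,V_M$ is zero.

As a prior, take the $W_m$ independent and uniform, and $g$ independent and uniform on $\|g\|\le C_2w^{-1/2}$, with $C_2$ large. Draw $\lceil e^{\epsilon N}\rceil$ samples from the distribution whose density relative to this prior is proportional to
$$\exp\{\sqrt{1-3w}\,\langle\mathbf Y_2,\theta\rangle-\|\theta\|^2/2\}.\tag{4.3}$$
List every sum of $V$ and $b=MR^2+1$ sampled tuples $W$, with repetition allowed.

**Search B (sparse loadings).** Use weights $(1-2w,w,w)$. Fit $\mathbf Y_1$ by least squares over tensors whose mode spaces form a sparse tuple. The list consists of that tuple.

**Search C (general ranks).** Put
$$x=s\log(ep/s),\qquad\omega=x+(KR^{M-1}x)^{1/2},\qquad J=\lceil\log_2R\rceil,\qquad\tau=C_3J^2\omega,\tag{4.4}$$
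with $C_3$ large. Use $2J+4$ equal folds, and let $\hat f_j(V)=\langle\Pi_V\mathbf Y_{2j+1},\mathbf Y_{2j+2}\rangle$ for $0\le j\le J$.

Fix an orthonormal basis of each $\mathcal L_m(S)$ with $|S|=s_m$. An *atom* is a vector of norm at most 2 in such a space whose coordinates lie in $\epsilon_0s_m^{-1/2}\mathbb Z$, for a small absolute constant $\epsilon_0$. An *extension* $E$ is a sequence of $|E|$ atoms, each added to the subspace of its own mode.

Let $V^0$ maximize $\hat f_0$ over sparse tuples. For $0\le j<J$, set $V^{j+1}=V^j+\hat E$, where $\hat E$ maximizes
$$\hat f_{j+1}(V^j+E)-(4j+3)\tau|E|\quad\text{over }|E|\le2^{J+1}.$$
The list consists of $V^J$.

None of the searches uses $\eta$.

## 5. Theory

Theorems 1 and 2 give exact thresholds for dense and sparse loadings, and Theorem 3 covers general ranks. A search is called *consistent* if (4.1) satisfies $\sup_\Theta\Pr(\hat{\mathbf r}\ne\mathbf r)\to0$. Fix $\delta\in(0,1)$, and define
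$$\psi(q)=-q-\log(1-q),\qquad\Lambda(p_1,\dots,p_M)=\inf_{q\in(0,1)^M}\frac{\sum_mp_m\psi(q_m)}{\prod_mq_m}.$$

**Theorem 1.** *Assume (C1) and (C2). Suppose that $s_m=p_m$, that $K$ and $R$ are fixed, and that the ratios $p_m/p$ converge.*

*(a) If $n\eta^2\ge(1+\delta)\Lambda$, Search A is consistent for suitably small constants $w$ and $\epsilon$.*

*(b) If $n\eta^2\le(1-\delta)\Lambda$, then $\liminf\mathcal E_n>0$.*

For equal dimensions, $\Lambda$ is $p$ when $M=2$, about $4.37p$ when $M=3$, and about $7.90p$ when $M=4$. It depends on neither $R$ nor $K$.

This has content even for matrix predictors, where $\Lambda=(p_1p_2)^{1/2}$. A singular value of the matricized between-class tensor separates from the noise only when its square exceeds $\{(K-1)p_1p_2\}^{1/2}$ (Benaych-Georges and Nadakuditi, 2012). Counting such singular values is therefore suboptimal whenever $K>2$.

**Theorem 2.** *Assume (C1) and (C2). Put $H=\sum_ms_m\log(p_m/s_m)$, and suppose that $Rs+KR^M=o(H)$.*

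*(a) If $n\eta^2\ge2(1+\delta)H$, Search B is consistent for a suitably small constant $w$.*

*(b) If $n\eta^2\le2(1-\delta)H$, then $\liminf\mathcal E_n>0$.*

For fixed $R$ and $K$, the additional condition is simply $s=o(p)$.

**Theorem 3.** *Assume (C1) and (C2), and let $\omega$ be as in (4.4). There are constants $c,C$, depending only on $M$ and $C_0$, with the following properties.*

*(a) If $n\eta^2\ge C\omega\log^3R$, Search C is consistent.*

*(b) If $n\eta^2\le c\,\omega$, then $\liminf\mathcal E_n>0$.*

Up to the logarithmic factor, the threshold is free of $R$ and $K$ until $KR^{M-1}$ reaches $s\log(ep/s)$. For example, take dense three-way predictors with $K=2$, $R\asymp p^{1/2}$ and $\eta=1$. The discriminant coefficient has about $p^{3/2}$ parameters, yet order $p\log^3p$ observations determine its ranks.

All three lower bounds hold with known identity covariances. Hence estimating the covariance does not change the exact thresholds.

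Finally, consider the usual BIC, computed from a single whitened fold and minimized over $\{1,\dots,R\}^M$:
$${\rm BIC}(\mathbf r')=\min_{{\rm rank}(\theta)\le\mathbf r'}\|\mathbf Y_1-\theta\|^2+\Big\{(K-1)\prod_mr_m'+\sum_mr_m'(p_m-r_m')\Big\}\log n.$$

**Proposition 1.** *In the setting of Theorem 1, BIC is uniformly consistent if $n\eta^2\ge(1+\delta)(\sum_mp_m)\log n$. Its worst-case error tends to one if $n\eta^2\le(1-\delta)(\sum_mp_m)\log n$.*

## 6. Discussion

The results describe statistical limits, and the searches are not claimed to run in polynomial time. For dense loadings and $M\ge3$, even the rank-one subproblem is believed to be computationally hard near our threshold (Zhang and Xia, 2018; Luo and Zhang, 2022). The validation step is inexpensive for a short list. By Lemma 2, it guards against overselection when paired with any estimator computed on the other folds.

Three questions remain. We do not know whether the factor $\log^3R$ is necessary. We do not have the exact constant when $s_m/p_m$ tends to a value in $(0,1)$, or for dense loadings with growing ranks. It would also be useful to allow class-specific covariances.

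## Supplementary Materials

After the proof of Lemma 1, all upper bounds are proved conditionally on the $\hat\Sigma_m$, on the event of that lemma.

### S1. Gaussian Bounds and Proofs of Lemmas 1 and 2

**Lemma S1.** *Let $Z,Z'$ be independent centered Gaussian vectors with covariances at most $v^2I$. Each statement holds with probability at least $1-2e^{-z}$.*

*(a) Let $\mathcal C$ be covered by at most $e^h$ images of polynomial maps of degree at most $2M$ in $k$ variables. Then $|\langle Z,A\rangle|\le v\{C\sqrt k+\sqrt{2(h+z)}\}\|A\|$ for all $A\in\mathcal C$.*

*(b) If $L$ is fixed, $\|L\|_{\rm op}\le1$ and ${\rm rank}\,L\le k$, then $|\langle LZ,Z'\rangle|\le Cv^2(\sqrt{kz}+z)$.*

*Proof.* For one image, Warren's (1968) bound on sign patterns shows that the halfspaces $\{u:\langle u,A\rangle>0\}$ have VC dimension at most $Ck$. The standard Gaussian measure of the symmetric difference of two halfspaces is their angle divided by $\pi$. By Haussler's (1995) packing bound, the normalized image therefore has $\epsilon$-covering number at most $(C/\epsilon)^{Ck}$. Dudley's integral, Gaussian concentration and a union bound give (a). Part (b) is Bernstein's inequality after a singular value decomposition. ∎

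*Proof of Lemma 1.* Rescale the $\Sigma_m$ to have a common trace $t_0$, so that $E\mathbf S_m=t_0^{M-1}\Sigma_m$. Each quadratic form of $\mathbf S_m$ is a sum of at least $cnp$ independent chi-squared variables with comparable weights. Bernstein's inequality and a $1/4$-net show that
$$\Gamma_m=\hat\Sigma_m^{-1/2}\Sigma_m\hat\Sigma_m^{-1/2}$$
satisfies $\|\Gamma_m-I\|_{\rm op}\le Cn^{-1/2}$ with probability at least $1-2e^{-p}$.

Orthogonal mixing preserves independence of the Gaussian noises, which gives (a). The singular values of $\hat\Sigma_m^{-1/2}\Sigma_m^{1/2}$ are $1+O(n^{-1/2})$, which gives (b) and $\|\mathbf T\|^2\le2ns$. For (c), take $\mathbf T^\circ=[\![\mathbf T;\Gamma_1^{-1},\dots,\Gamma_M^{-1}]\!]$. Its mode-$m$ space is the column space of $\hat\Sigma_m^{1/2}D_m$, and the remaining claims follow from the bound on $\Gamma_m-I$. ∎

*Proof of Lemma 2.* Fix $V$ and $m$, and write $Y'=A+E'$ and $Y''=A+E''$, where $A$ is the common mean. Let $P$ project onto the row space of $A$, which has dimension at most $D$. Lemma S1 and a net argument give
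$$\|E'P\|_{\rm op}^2+\|E''P\|_{\rm op}^2+\|E'E''^{\rm T}\|_{\rm op}\le t$$
simultaneously for all $V$ and $m$, with probability $1-O(p^{-1})$.

For a unit vector $u$, we have $|u^{\rm T}AE'^{\rm T}u|\le\|A^{\rm T}u\|^2/4+\|E'P\|_{\rm op}^2$, and likewise for $E''$. The matrix in (4.1) thus lies between $\frac12AA^{\rm T}-tI$ and $\frac32AA^{\rm T}+tI$. Finally, ${\rm rank}\,A\le r_m$ and $\sigma_{r_m}^2(A)\ge\gamma(V)^M\sigma_*^2$. ∎

### S2. Proof of Theorem 1(a)

Put $a_m=\lim p_m/N$. The function $\Lambda$ is monotone and homogeneous, so $\Lambda(p_1,\dots,p_M)/N\to\Lambda(a)$. This limit is positive because $\psi(q)\ge q^2/2$. For $R\times R$ matrices $0\preceq Q_m\prec I$, define
$$\Phi_g(Q)=\langle g,[\![g;I\oplus Q_1,\dots,I\oplus Q_M]\!]\rangle-\sum_ma_m\,{\rm tr}\,\psi(Q_m).$$

#### S2.1 The free energy

We use Theorem 1.1 of Chen, Mourrat and Xia (2022), which states the following. Fix $A\in\mathbb R^{\kappa^M\times L}$, and let $X\in\mathbb R^{N\times\kappa}$ be random with $\|X\|^2\le N\kappa$. Observe $(2t/N^{M-1})^{1/2}X^{\otimes M}A$ and $X(2h)^{1/2}$, each in standard Gaussian noise, where $t\ge0$ and $h\succeq0$. Let $NF_N(t,h)$ be the log likelihood ratio against pure noise. Suppose that $EF_N(0,\cdot)$ converges pointwise to a $C^1$ function $f_0$, and that $E\sup|F_N-EF_N|^2\to0$ on every compact set. Then
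$$EF_N(t,h)\to\sup_{h''\succeq0}\inf_{h'\succeq0}\big\{\langle h'',h-h'\rangle+f_0(h')+t\langle AA^{\rm T},h''^{\otimes M}\rangle\big\}.\tag{S.1}$$

**Lemma S2.** *Fix $R\ge1$, $g$ and matrices $\Xi_m\succeq0$, and let $W$ be uniform. Observe $\theta(g,W)$ and the side information $\sqrt NW_m\Xi_m^{1/2}$, $m\le M$, in standard Gaussian noise. The Kullback–Leibler divergence ${\rm KL}(\Xi)$ of these observations from pure noise satisfies*
$$\frac2N{\rm KL}(\Xi)\to\max_Q\Big\{\Phi_g(Q)+\sum_m\langle\Xi_m,Q_m\rangle\Big\}.$$

*Proof.* Take $X$ block diagonal with blocks $\sqrt N(V_m,W_m)$. Let $A$ contain $g$ in the position that uses block $m$ in mode $m$, and zeros elsewhere. At $t=1/2$, the tensor observation consists of our observation and irrelevant noise.

At $t=0$, $NEF_N$ equals $N\,{\rm tr}\,h$ minus the mutual information. Couple $W_m$, by polar decomposition, to a Gaussian matrix on $V_m^\perp$ with entry variance $1/(p_m-R)$. The scaled signals differ by $O(1)$ in $L^2$. Their mutual informations then differ by $O(\sqrt N)$, by Wasserstein continuity of the output entropy (Polyanskiy and Wu, 2016). With $h_m$ the block of $h$ belonging to $W_m$, this gives
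$$f_0(h)={\rm tr}\,h-\sum_m\frac{a_m}2\log\det(I+2h_m/a_m)=\max_Q\{\langle h,\iota(Q)\rangle-c(Q)\}.$$
Here $\iota(Q)=\bigoplus_m(I\oplus Q_m)$ and $c(Q)=\frac12\sum_ma_m{\rm tr}\,\psi(Q_m)$.

By rotational invariance, the conditional law of $F_N$ given $W$ does not depend on $W$. Gaussian concentration therefore gives ${\rm Var}\,F_N=O(1/N)$. On compact sets, $F_N$ is Lipschitz in $(t^{1/2},h^{1/2})$, with a constant bounded in $L^2$ by Lemma S1(a). A finite net gives the required uniform concentration.

By the minimax theorem,
$$\inf_{h'\succeq0}\{f_0(h')-\langle h',h''\rangle\}=\sup\{-c(Q):\iota(Q)\succeq h''\}.$$
The other terms in (S.1) increase with $h''$ in the semidefinite order, so we may take $h''=\iota(Q)$. Set $t=1/2$ and $h=\frac12\bigoplus_m(0\oplus\Xi_m)$. ∎

#### S2.2 No direction remains hidden

The next lemma compares an arbitrary core with a rank-one core. It uses the lattice inequality for products that is familiar from monotone optimization (Topkis, 1978). For $\lambda_0>0$, put
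$$\varphi(q)=\lambda_0^2\prod_mq_m-\sum_ma_m\psi(q_m).$$
Let $q^*$ maximize $\varphi$ on $[0,1)^M$, with value $\varphi^*$.

**Lemma S3.** *Let $G_{(m)}G_{(m)}^{\rm T}\succeq\lambda_0^2I$ and $A_m^{\rm T}A_m+B_m^{\rm T}B_m=I$ for $m\le M$. For $0\preceq Q_m\prec I$, put $\tilde Q_m=A_m^{\rm T}A_m+B_m^{\rm T}Q_mB_m$ and*
$$\Psi(Q)=\langle G,[\![G;\tilde Q_1,\dots,\tilde Q_M]\!]\rangle-\sum_ma_m{\rm tr}\,\psi(Q_m).$$
*Then, for every $Q$,*
$$\sup\Psi\ge\Psi(Q)+\varphi^*-\lambda_0^2\min_m\lambda_{\min}(\tilde Q_m).$$

*Proof.* We raise every eigenvalue $q_{m,i}$ of $\tilde Q_m$ to at least $q_m^*$. Drop the index $m$, and put $L=(I-Q)^{1/2}B$, so that $L^{\rm T}L=I-\tilde Q$. Let $\chi(z)=\min\{1,(1-q^*)/z\}$, with $\chi(0)=1$, and define
$$I-Q'=(I-Q)^{1/2}\chi(LL^{\rm T})(I-Q)^{1/2}.$$
Then $Q\preceq Q'\prec I$ and $I-\tilde Q'=\chi(L^{\rm T}L)L^{\rm T}L$. So $\tilde Q'$ has the same eigenvectors as $\tilde Q$, with eigenvalues $q_i\vee q^*$.

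We have $\det(I-Q')/\det(I-Q)=\prod_i\chi(1-q_i)$. Since $\|B\|_{\rm op}\le1$, we also have ${\rm tr}(Q'-Q)\ge{\rm tr}(\tilde Q'-\tilde Q)$. Hence
$${\rm tr}\,\psi(Q')-{\rm tr}\,\psi(Q)\le\sum_i\{\psi(q^*)-\psi(q_i\wedge q^*)\}.\tag{S.2}$$

Express $G$ in the eigenbases of the $\tilde Q_m$. For $\mathbf i=(i_1,\dots,i_M)$, let $G_{\mathbf i}^2$ be the sum of squared entries over the class mode, and put $q_{\mathbf i}=(q_{m,i_m})_m$. Nonnegative vectors satisfy
$$\prod_m(q_m\vee q_m^*)-\prod_mq_m\ge\prod_mq_m^*-\prod_m(q_m\wedge q_m^*).$$
Every slice satisfies $\sum_{\mathbf i:i_m=i}G_{\mathbf i}^2\ge\lambda_0^2$. We may therefore distribute each nonnegative term of (S.2) over its slice, with weights $G_{\mathbf i}^2/\lambda_0^2$. This gives
$$\Psi(Q')-\Psi(Q)\ge\sum_{\mathbf i}\frac{G_{\mathbf i}^2}{\lambda_0^2}\{\varphi^*-\varphi(q_{\mathbf i}\wedge q^*)\}.$$
All summands are nonnegative. On the slice of the smallest eigenvalue $q_{\min}$, we have $\varphi(q_{\mathbf i}\wedge q^*)\le\lambda_0^2q_{\min}$, and the weights sum to at least one. ∎

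#### S2.3 Completion of the proof

Choose $w$ with $(1-3w)(1+\delta)>1+\delta/2$, and put $\lambda_0^2=(1+\delta/2)\Lambda(a)$. By the definition of $\Lambda$, the constant $\gamma_1=\varphi^*/\lambda_0^2$ is positive.

We show that, for every fixed $\epsilon>0$, the list contains a tuple of overlap at least $\gamma_1^2/2$ with high probability. Eventually $t\le Cw^{-1}\epsilon N$, so Lemma 2 then proves the theorem for small $\epsilon$.

*Step 1: reduction to a bounded core.* The least squares inequality and Lemma S1(a) give $\|\mathbf T-\Pi_V\mathbf T\|^2\le CN/w$ with high probability. Take any sequence of parameters, covariance estimates and first folds for which this bound and Lemma 1 hold. It suffices to prove the claim along a further subsequence of every such sequence.

Write $U_m=V_mA_m+W_m^*B_m$, with $W^*$ as in (4.2). Then
$$\sqrt{1-3w}\,(\mathbf T-\Pi_V\mathbf T)=\theta(g_n,W^*),$$
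where $g_n$ lies in the ball of half the prior radius. Every $\theta$ in (4.2) is orthogonal to $\Pi_V\mathbf T$, so that part of the signal does not enter (4.3). Pass to a subsequence on which the ranks are constant, $g_n\to g$, and $A_m,B_m$ converge.

Let $G$ be the core of $\{(1-3w)/N\}^{1/2}\mathbf T$ in the bases $U_m$. Eventually it satisfies the hypothesis of Lemma S3. The corresponding $\Psi$ differs from $\Phi_{g_n}$ by a constant, and $\Phi_{g_n}-\Phi_g\to0$ uniformly. Hence a maximizer $Q^0$ of $\Phi_g$ satisfies, for the limiting $A_m$ and $B_m$,
$$A_m^{\rm T}A_m+B_m^{\rm T}Q_m^0B_m\succeq\gamma_1I.\tag{S.3}$$

*Step 2: overlaps in the ideal model.* Consider the model of Lemma S2 with core $g$ and uniform $W^*$. Let $\bar W_m$ be the posterior mean, and put $\bar Q_m(\Xi)=E\bar W_m^{\rm T}\bar W_m$. The identity of Guo et al. (2005) gives
$$\frac{d}{dz}\frac2N{\rm KL}(z\Xi)=\sum_m\langle\Xi_m,\bar Q_m(z\Xi)\rangle.$$
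If all $\Xi_m\preceq I$ and $z\le\zeta$, side information $z\Xi$ can be simulated from side information $\zeta I$. Conditional Jensen's inequality then gives $\bar Q_m(z\Xi)\preceq\bar Q_m(\zeta I)$. Integrating and applying Lemma S2,
$$\zeta\sum_m\langle\Xi_m,\bar Q_m(\zeta I)\rangle\ge\frac2N\{{\rm KL}(\zeta\Xi)-{\rm KL}(0)\}\ge\zeta\sum_m\langle\Xi_m,Q_m^0\rangle-o(1).$$
Thus $\bar Q_m(\zeta I)\succeq Q_m^0-o(1)I$ for each fixed $\zeta>0$, and hence for some sequence $\zeta_N\to0$.

Let $W$ be a posterior draw under side information $\zeta_NI$, and put $O_m=W_m^{*\rm T}W_m$. Along a subsequence, the law of $O=(O_m)_m$ converges to a compactly supported law $\mu$. Since $EO_m=\bar Q_m(\zeta_NI)$, the mean $\bar Q_m$ of $O_m$ under $\mu$ is symmetric and dominates $Q_m^0$. By (S.3),
$$\int(A_m^{\rm T}A_m+B_m^{\rm T}O_mO_m^{\rm T}B_m)\,d\mu\succeq A_m^{\rm T}A_m+B_m^{\rm T}\bar Q_m^2B_m\succeq(A_m^{\rm T}A_m+B_m^{\rm T}\bar Q_mB_m)^2\succeq\gamma_1^2I.$$
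The middle inequality holds because $A_m$ stacked on $B_m$ has orthonormal columns.

Up to $o(1)$, the integrand is $U_m^{\rm T}P_{V_m+W_m}U_m$. By Carathéodory's theorem, the $M$ integrals are simultaneously a convex combination of their values at $b$ points of the support of $\mu$. The projection onto a sum of subspaces dominates the projection onto each summand. It therefore suffices to sample one $W$ in a small fixed neighborhood $\mathcal N$ of each of these $b$ overlaps.

*Step 3: each neighborhood is sampled.* The expected posterior mass of $\mathcal N$ under side information is bounded away from zero. Side information changes the log posterior density by $o_p(N)$, uniformly in $W$. So without it, the posterior mass $\pi_g(\mathcal N)$ is $e^{-o(N)}$ with probability bounded away from zero.

Now $\log\pi_g(\mathcal N)$ is an $O(\sqrt N)$-Lipschitz function of the noise, and its law does not depend on $W^*$. Gaussian concentration gives $\log\pi_g(\mathcal N)=o_p(N)$ for every fixed $W^*$.

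Next we remove knowledge of $g$. Let $\mathcal Z_{g'}$ be the marginal likelihood ratio for core $g'$, and let $\mathcal Z$ be its prior average. We have $E(\mathcal Z/\mathcal Z_g)=1$, also for fixed $W^*$ by invariance. By Lemma S1(a), with high probability, replacing $g$ by $g'$ changes the log likelihood by at most $CN\|g-g'\|$, uniformly in $W$. Integrating over an arbitrarily small fixed ball around $g$ shows that the full posterior gives $\mathcal N$ mass $e^{-o_p(N)}$.

Finally, couple the actual observation $\theta(g_n,W^*)+\Gamma^{1/2}\mathbf Z$ to the ideal one, $\theta(g,W^*)+\mathbf Z$. Lemma S1(a), applied to $(\Gamma^{1/2}-I)\mathbf Z$, shows that the exponents in (4.3) differ by $o_p(N)$ uniformly. Thus (4.3) gives each neighborhood mass $e^{-o_p(N)}$. With probability tending to one, $e^{\epsilon N}$ draws hit all $b$ of them. ∎

### S3. Proof of Theorem 2(a)

Write $\mathbf Y_1=\mathbf T^\circ+\tilde{\mathbf Z}$, and choose $S_m$ of size $s_m$ with $U_m^\circ\subset\mathcal L_m(S_m)$. Let $\mathcal C$ consist of the tensors whose mode spaces have dimension at most $2R$ and lie in $\mathcal L_m(S_m\cup S_m')$, for some sets $S_m'$ of size $s_m$.

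There are at most $e^{H+O(s)}$ choices of these sets, each with $O(Rs+KR^M)=o(H)$ parameters. Lemmas 1 and S1 give, with high probability,
$$\sup_{\mathbf A\in\mathcal C}\frac{|\langle\tilde{\mathbf Z},\mathbf A\rangle|}{\|\mathbf A\|}\le\zeta=(1+o(1))\Big(\frac{2H}{1-2w}\Big)^{1/2},\qquad\|\Pi_{U^\circ}\tilde{\mathbf Z}\|=o(\zeta).$$

Let $\hat{\mathbf T}$ be the fit and $V$ its tuple of mode spaces. Suppose that a unit vector $u\in U_m^\circ$ has $\|P_{V_m}u\|\le\gamma$. Normalize $(I-P_{V_m})u$ to a unit vector $v$, and put $\mathbf E=\mathbf T^\circ\times_mvv^{\rm T}$.

Since $\|P_{U_m^\circ}v\|^2\ge1-\gamma^2$, we have $\|\mathbf E\|^2\ge(1-\gamma^2)\sigma_*^2$. Also, $\mathbf E-\Pi_{U^\circ}\mathbf E$ lies in $\mathcal C$ and has norm at most $\gamma\|\mathbf E\|$. Hence $|\langle\tilde{\mathbf Z},\mathbf E\rangle|\le(\gamma+o(1))\zeta\|\mathbf E\|$.

The tensor $\boldsymbol\Delta=\hat{\mathbf T}-\mathbf T^\circ+\mathbf E$ lies in $\mathcal C$. It is orthogonal to $\mathbf E$ because $\boldsymbol\Delta\times_mv^{\rm T}=0$. The least squares inequality $\|\tilde{\mathbf Z}+\mathbf E-\boldsymbol\Delta\|^2\le\|\tilde{\mathbf Z}\|^2$ therefore yields
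$$\|\mathbf E\|^2+2\langle\tilde{\mathbf Z},\mathbf E\rangle\le2\langle\tilde{\mathbf Z},\boldsymbol\Delta\rangle-\|\boldsymbol\Delta\|^2\le\zeta^2.$$
So $\|\mathbf E\|\le(1+2\gamma+o(1))\zeta$. For small constants $w$ and $\gamma$, this contradicts $n\eta^2\ge2(1+\delta)H$.

By Lemma 1(c), the overlap of $V$ is thus at least $\gamma^2/2$. Since $t=o(H)$, Lemma 2 applies. ∎

### S4. Proof of Theorem 3(a)

Put $w^{-1}=2J+4\le6J$ and $k_j=2^{J-j}$, so that $R\le k_0<2R$. Define the gain
$$g_j(E)=\|\Pi_{V^j+E}\mathbf T\|^2-\|\Pi_{V^j}\mathbf T\|^2.$$
We first prove by induction that, with high probability,
$$g_j(E)\le4j\tau|E|+\tau k_j\quad\text{for every extension }E.\tag{S.4}$$

*Step 1: initialization.* Put $e(V)=\mathbf T-\Pi_V\mathbf T$. Up to a term free of $V$,
$$\hat f_0(V)=-\|e(V)\|^2-w^{-1/2}\langle e(V),\mathbf Z_1+\mathbf Z_2\rangle+w^{-1}\langle\Pi_V\mathbf Z_1,\mathbf Z_2\rangle.$$
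There are at most $e^{Cx}$ choices of supports. For each, $e(V)$ is a polynomial of degree $2M$ in $O(Rs)$ variables. Lemma S1(a) bounds the middle term by $\|e(V)\|^2/2+CJRx$.

For fixed supports, the last inner product is a value of a multilinear form in $2M$ matrices of sizes $s_m\times R$ and operator norm at most one. Its supremum is at most twice its maximum over $1/(4M)$-nets, which have $e^{O(Rs)}$ points in total. Lemma S1(b) bounds it by $CR\omega$.

Comparing $V^0$ with $U^\circ$ gives $\|e(V^0)\|^2\le Cs+CJR\omega\le\tau k_0$. This proves (S.4) for $j=0$. It also proves (S.4) for $j\ge1$ whenever $|E|>k_0$.

*Step 2: induction.* Assume (S.4) at stage $j$, and that each earlier stage $i$ added at most $k_i$ atoms. All subspaces now under consideration have dimension at most $9R$. Thus $\Pi_{V^j+E}-\Pi_{V^j}$ has rank at most $K|E|(9R)^{M-1}$.

There are at most $e^{Cx}$ atoms, and the next two folds are independent of $V^j$. Let $\hat g(E)=\hat f_{j+1}(V^j+E)-\hat f_{j+1}(V^j)$. Gaussian tails, Lemma S1(b) and a union bound give, with probability $1-Ce^{-x}$,
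$$|\hat g(E)-g_j(E)|\le C\{Jx|E|g_j(E)\}^{1/2}+CJ\omega|E|\le\frac\tau{16}(|E|+k_j)$$
for all $|E|\le2k_0$. The last inequality uses (S.4) and a large $C_3$.

Comparing $\hat E$ with the empty extension gives $3|\hat E|\le k_j+(|\hat E|+k_j)/16$, so $|\hat E|\le k_j$. For $|E|\le k_0$, compare $\hat E$ with its concatenation with $E$. This gives
$$g_{j+1}(E)\le(4j+3)\tau|E|+\frac\tau{16}(4k_j+|E|),$$
which implies (S.4) at stage $j+1$. The total failure probability is $O(Je^{-x})=o(1)$. In particular, $g_J(E)\le5J\tau|E|$ for all $E$.

*Step 3: overlap.* Write $P_m=P_{V_m^J}$. Let the columns of $F_m$ be the orthonormal directions in $U_m$ belonging to the eigenvalues of $U_m^{\rm T}P_mU_m$ below $1/2$. Suppose that the largest number $k$ of such directions in any mode is positive.

Project $F_m$ onto $U_m^\circ$, and round its coordinates independently and without bias to the atom lattice. The expected operator norm of the rounding error is at most $C\epsilon_0$. Hence some matrix $E_m$ of atoms has $\|E_m-F_m\|_{\rm op}\le1/10$. These matrices form an extension with $|E|\le Mk$. Let $P_m'$ project onto $V_m^J+E_m$.

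Write a unit vector $u\in U_m$ as $u_1+u_2$, with $u_1\in F_m$ and $u_2\perp F_m$. Then
$$\|P_m'u\|\ge\max\{\|u_2\|/\sqrt2,\ (\|u_1\|-0.1)/1.1\}\ge1/2.$$
Each column $f$ of $F_m$ also satisfies $\|(P_m'-P_m)f\|^2\ge0.99-0.5$. In a mode with $k$ such columns,
$$g_J(E)\ge\big\|\mathbf T\times_m(P_m'-P_m)\times_{l\ne m}P_l'\big\|^2\ge4^{-M}k\sigma_*^2.$$
If $n\eta^2\ge C\omega\log^3R$ with $C$ large, this contradicts $g_J(E)\le5MJ\tau k$. Thus $\gamma(V^J)\ge1/2$. Since $t\le CJ\omega$, Lemma 2 completes the proof. ∎

### S5. Proofs of the Lower Bounds

Take $\Sigma_m=I$ and $\bar{\boldsymbol\mu}=0$. Then $\mathbf Y=\mathbf T+\mathbf Z$ is sufficient, and $\mathbf Z$ is standard Gaussian. Put $\lambda^2=n\eta^2$ and $\mathbf E_i=e_i\circ\dots\circ e_i\circ e_1$, where $\circ$ is the outer product. We compare
$$H_0:\mathbf T=\lambda\mathbf E_1,\qquad H_1:\mathbf T=\lambda\mathbf E_1+\lambda\xi,\qquad\xi=u_1\circ\dots\circ u_M\circ e_1.\tag{S.5}$$
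The $u_m$ are independent random unit vectors orthogonal to $e_1$, with at most $s_m-1$ nonzero entries. Both hypotheses lie in $\Theta$, and their ranks differ. It suffices to rule out tests whose two errors both vanish.

Subtract the null mean from $\mathbf Y$, and put $L_\xi=\exp(\lambda\langle\mathbf Y,\xi\rangle-\lambda^2\|\xi\|^2/2)$. For two spikes, write $\rho_m=\langle u_m,u_m'\rangle$ and $\rho=\prod_m\rho_m$. Then $E_0L_\xi L_{\xi'}=e^{\lambda^2\rho}$. By the Cauchy–Schwarz inequality, a bounded second moment of the likelihood ratio rules out such tests.

*Proof of Theorem 1(b).* Let each $u_m$ be uniform on its sphere. Under independent prior draws, $\rho_m$ is sub-Gaussian with variance proxy $1/(p_m-1)$.

When $M=2$, we have $\Lambda=(p_1p_2)^{1/2}$, and
$$Ee^{\lambda^2\rho}\le\big[1-\lambda^4/\{(p_1-1)(p_2-1)\}\big]^{-1/2}=O(1).$$

Let $M\ge3$. We separate small and large overlaps, as in Bandeira et al. (2022). By Lemma S2 with $R=1$, the divergence is $o(N)$ at squared signal $(1-\delta/2)N\Lambda(a)$. The divergence is convex in $\lambda^2$. Its derivative is $E\langle\xi,\xi'\rangle/2$, where $\xi'$ is a posterior draw. This expectation therefore tends to zero at our $\lambda$.

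Let $\pi$ be the posterior probability that $\langle\xi,\xi'\rangle\le\epsilon$. Since inner products are at least $-1$, eventually $E_1\pi\ge\epsilon/3$. With $L=E_\xi L_\xi$ and independent prior draws on the right,
$$E_1(\pi L)=E\{e^{\lambda^2\rho}1(\rho\le\epsilon)\}\le E\exp\Big(\lambda^2\epsilon^{1/3}\sum_m\rho_m^2\Big)\le C$$
for a small constant $\epsilon$. For any rejection region $\mathcal A$, the Cauchy–Schwarz inequality gives
$$\epsilon/3\le P_1(\mathcal A^c)+\{E_1(\pi L)\,E_1(1_{\mathcal A}/L)\}^{1/2}\le P_1(\mathcal A^c)+\{CP_0(\mathcal A)\}^{1/2}.$$
The two errors cannot both vanish. ∎

For the remaining bounds, a *sparse sign vector* in $\mathbb R^{p'}$ has a uniformly chosen support of size $s'$ and independent entries $\pm s'^{-1/2}$ on it. The second assertion below is a version of Lemma 1 of Cai et al. (2015).

**Lemma S4.** *Let two independent sparse sign vectors have inner product $\varrho$ and $k$ common support points. Put $\ell=\log(ep'/s')$. For every $A>0$ and all $\ell\ge\ell_0(A)$,*
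$$E\{e^{As'\ell\varrho^2}1(k\le s'/(4A))\}\le3.$$
*Also, $Ee^{c_0s'\ell\varrho^2}\le3$ for all $\ell$, with an absolute constant $c_0>0$.*

*Proof.* Given $k$, the variable $\varrho$ is sub-Gaussian with variance proxy $k/s'^2$, and $|\varrho|\le k/s'$. The values $k\le s'/(4A\ell)$ therefore contribute at most $\sqrt2$.

For large $\ell$, each larger $k$ has probability at most $\{es'^2/(kp')\}^k\le e^{-k\ell/2}$. The integrand is at most $e^{k\ell/4}$, so these terms sum to at most one.

For the second assertion, use $A=1/4$ when $\ell$ is large, and the sub-Gaussian bound when $\ell$ is bounded. ∎

*Proof of Theorem 2(b).* In (S.5), use sparse sign vectors with parameters $(p_m-1,s_m-1)$. Replacing $(p_m,s_m)$ by these changes $H$ by a factor $1+o(1)$, so we keep the original notation. Put $H_m=s_m\log(p_m/s_m)\asymp H$.

We truncate in the manner of Butucea and Ingster (2013). Let $\mathcal B_\xi$ be the event that $\langle\mathbf Y-\lambda\xi,\xi_I\rangle\le C\sqrt s$ for the restriction $\xi_I$ of $\xi$ to every product subset $I$ of its support. There are $e^{O(s)}$ such subsets, so $P_1(\mathcal B_\xi)\to1$ for large $C$. It suffices to bound the null second moment of $E_\xi(L_\xi1_{\mathcal B_\xi})$.

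Let $b_m$ be the fraction of the support of $u_m$ shared with $u_m'$. On $\max_mb_m\le\epsilon$, use $\lambda^2\rho\le\lambda^2(\rho_1^2+\rho_2^2)/2$. For a small constant $\epsilon$, Lemma S4 bounds this contribution by 9.

Otherwise, let $I$ be the common support block. Factor $L_\xi=L_{\xi_I}L_{\xi-\xi_I}$, and note that $E_0L_{\xi-\xi_I}L_{\xi'}=1$. On $\mathcal B_\xi$,
$$\log L_{\xi_I}\le\frac{\lambda^2}2\prod_mb_m+C\lambda\sqrt s\le(1-\delta)\sum_mb_mH_m+o(H).$$
Each value of $(b_m)_m$ has probability at most $\exp\{-\sum_mb_mH_m+O(s)\}$, and there are $e^{O(s)}$ values. Their total contribution is at most $\exp\{-c\delta\epsilon H+o(H)\}\to0$. ∎

*Proof of Theorem 3(b).* If $KR^{M-1}\le2^{M+1}x$, then $\omega\asymp x$. With the preceding prior, Lemma S4 gives $Ee^{\lambda^2\rho}\le9$ when $\lambda^2\le cx$.

Otherwise, take the null mean $\mathbf T_0=\lambda\sum_{i<R}\mathbf E_i$ and the alternative $\mathbf T_0+\lambda u\circ v$. Here $u$ is a sparse sign vector with $s_1-R+1$ nonzero entries among coordinates $R,\dots,p_1$. The tensor $v$ is uniform on the unit sphere of the subspace of $(\mathbb R^{R-1})^{\otimes(M-1)}\otimes\mathbb R^{K-1}$ orthogonal to the rows of $\mathbf T_{0(1)}$. That subspace has dimension
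$$d=(K-1)(R-1)^{M-1}-(R-1)\ge2^{-M-1}KR^{M-1}.$$

The alternative adds one singular value $\lambda$ in mode 1. In the other modes, it adds a positive semidefinite matrix to the Gram matrix without changing its range. Both means thus lie in $\Theta$ and have different ranks. The second moment is at most $E\exp\{\lambda^4\langle u,u'\rangle^2/(2d)\}$. By Lemma S4, this is at most 3 when $\lambda^4\le c\,dx$. ∎

### S6. Proof of Proposition 1

By Lemma S1(a), with high probability $|\langle\mathbf Z_1,\mathbf A\rangle|\le\zeta\|\mathbf A\|$ for all tensors of ranks at most $2R$, where $\zeta=C\sqrt p$. Let $d$ be the distance from $\mathbf T$ to the tensors of ranks at most $\mathbf r'$. The residual sum of squares at $\mathbf r'$, minus $\|\mathbf Z_1\|^2$, then lies between $(d-\zeta)_+^2-\zeta^2$ and $d^2+2\zeta d$.

Put $k=\max_m(r_m-r_m')_+$, so that $d^2\ge k\sigma_*^2$. Under the first condition of the proposition,
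$${\rm BIC}(\mathbf r')-{\rm BIC}(\mathbf r)\ge(1-o(1))kn\eta^2+\sum_mp_m(r_m'-r_m)\log n-O(p+\log n).$$
This is positive for every $\mathbf r'\ne\mathbf r$, both when $k=0$ and when $k\ge1$.

For the converse, take identity covariances and the mean $\lambda(\mathbf E_1+\mathbf E_2)$ of Section S5. At $\mathbf r'=(1,\dots,1)$ we have $d\le(1+o(1))\lambda$. Under the second condition, the same two bounds give ${\rm BIC}(1,\dots,1)<{\rm BIC}(2,\dots,2)$ with high probability. ∎

## References

Bai, Z., K. P. Choi, and Y. Fujikoshi (2018). Consistency of AIC and BIC in estimating the number of significant components in high-dimensional principal component analysis. *Annals of Statistics* 46.

Baik, J., G. Ben Arous, and S. Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability* 33.

Bandeira, A. S., A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein, and I. Zadik (2022). The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *NeurIPS*.

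Banks, J., C. Moore, R. Vershynin, N. Verzelen, and J. Xu (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory* 64.

Barbier, J., N. Macris, and L. Miolane (2017). The layered structure of tensor estimation and its mutual information. *Allerton Conference*.

Benaych-Georges, F. and R. R. Nadakuditi (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis* 111.

Butucea, C. and Y. I. Ingster (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. *Bernoulli* 19.

Cai, T., Z. Ma, and Y. Wu (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. *Probability Theory and Related Fields* 161.

Chen, F., S. Roch, K. Rohe, and S. Yu (2021). Estimating graph dimension with cross-validated eigenvalues. arXiv:2108.03336.

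Chen, H.-B., J.-C. Mourrat, and J. Xia (2022). Statistical inference of finite-rank tensors. *Annales Henri Lebesgue* 5.

Chen, K., X. Wei, and Q. Zhu (2026). Personalized federated learning for tensor regression. arXiv:2608.27191.

Chen, W.-K., M. Handschy, and G. Lerman (2021). Phase transition in random tensors with multiple independent spikes. *Annals of Applied Probability* 31.

Drton, M., A. McCormack, and D. Windisch (2026). Asymptotics for model selection in probabilistic principal component analysis. arXiv:2608.23513.

Guo, D., S. Shamai, and S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory* 51.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A* 69.

Jagannath, A., P. Lopatto, and L. Miolane (2020). Statistical thresholds for tensor PCA. *Annals of Applied Probability* 30.

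Lesieur, T., L. Miolane, M. Lelarge, F. Krzakala, and L. Zdeborová (2017). Statistical and computational phase transitions in spiked tensor estimation. *IEEE International Symposium on Information Theory*.

Li, J., Q. Mai, and X. Zhang. The Tucker low-rank classification model for tensor data. *Statistica Sinica*, doi:10.5705/ss.202022.0007.

Luo, Y. and A. R. Zhang (2022). Tensor clustering with planted structures: Statistical optimality and computational limits. *Annals of Statistics* 50.

Niles-Weed, J. and I. Zadik (2020). The all-or-nothing phenomenon in sparse tensor PCA. *NeurIPS*.

Onatski, A., M. J. Moreira, and M. Hallin (2013). Asymptotic power of sphericity tests for high-dimensional data. *Annals of Statistics* 41.

Polyanskiy, Y. and Y. Wu (2016). Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Transactions on Information Theory* 62.

Rasines, D. G. and G. A. Young (2023). Splitting strategies for post-selection inference. *Biometrika* 110.

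Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research* 26.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* 133.

Zhang, A. and R. Han (2019). Optimal sparse singular value decomposition for high-dimensional high-order data. *Journal of the American Statistical Association* 114.

Zhang, A. and D. Xia (2018). Tensor SVD: Statistical and computational limits. *IEEE Transactions on Information Theory* 64.
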